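\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{THE}{Theorem}[section]
\newtheorem{CO}{Corollary}[section]
\newtheorem{LE}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\tO}{\widetilde O}
\newcommand{\eop}{\hfill$\Box$\medskip}
\title{Length and quadratic variation of the process\\ of regression quantile slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The standardized slope components of the $\alpha$-regression quantile converge, as a process in $\alpha$, to independent Brownian bridges. We determine how far this convergence extends in the scale of $q$-variations. We assume i.i.d.\ errors with a positive, locally Lipschitz density, a bounded design of fixed dimension satisfying a Cram\'er-type condition, and levels in a compact subinterval of $(0,1)$.

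The convergence holds in $q$-variation for every $q>2$. The quadratic variation is that of the bridges multiplied by an explicit design matrix, which in general is not the identity; for the equidistant design the factor is $2\log2$. The unstandardized trajectory shrinks to the true slope, but its length does not vanish. Divided by a known design constant, the length between two levels is a $\sqrt n$-consistent estimator of $F^{-1}(\alpha_2)-F^{-1}(\alpha_1)$. Thus the slopes alone estimate the quantile function of the errors, up to location.
\end{abstract}

\section{Introduction}

Let the observations follow the linear regression model
\begin{equation}\label{model}
Y_{ni}=\beta_0+x_{ni}^\top\beta+e_{ni},\qquad i=1,\dots,n,
\end{equation}
where the covariates $x_{ni}\in\R^p$ are nonrandom, $p$ is fixed, and the errors are i.i.d.\ with distribution function $F$ and density $f$. Put
$$\bar x_n=\frac1n\sum_{i=1}^nx_{ni},\qquad Q_n=\sum_{i=1}^n(x_{ni}-\bar x_n)(x_{ni}-\bar x_n)^\top .$$
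The $\alpha$-regression quantile of Koenker and Bassett \cite{KB} minimizes
\begin{equation}\label{RQ}
\sum_{i=1}^n\left\{\alpha(Y_{ni}-b_0-x_{ni}^\top b)^++(1-\alpha)(Y_{ni}-b_0-x_{ni}^\top b)^-\right\}
\end{equation}
over $b_0\in\R$, $b\in\R^p$. If there are several solutions, we keep those with the largest $b_0+\bar x_n^\top b$ and take the lexicographically smallest $b$ among them. The slope part $\widehat\beta_{n\alpha}$ is then a right-continuous step function of $\alpha$. Minimization of (\ref{RQ}) over $b_0$ leaves Jaeckel's dispersion \cite{Jaeckel} with H\'ajek's scores, so $\widehat\beta_{n\alpha}$ is also the R-estimator generated by these scores.

Jure\v ckov\'a \cite{J} studies the process
\begin{equation}\label{Z}
Z_n(\alpha)=f(F^{-1}(\alpha))\,Q_n^{1/2}(\widehat\beta_{n\alpha}-\beta)
\end{equation}
and obtains its weak convergence, over compact subsets of $(0,1)$, to a vector $W_p^*$ of independent Brownian bridges; see also \cite{GJ}. She points to the role of functionals of the process in applications, and she emphasizes that $F^{-1}(\alpha)$ is estimated by the intercept and not by the slopes.

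We ask how far this convergence can be strengthened, and what the trajectories contain that the limit does not show. Under the conditions of Section 2 (a positive, locally Lipschitz density, and a bounded design with a Cram\'er-type property), the answer has three parts. First, the convergence holds in $q$-variation for all $q>2$. Second, it cannot be extended to the quadratic variation or to It\^o integrals, even for the equidistant design, and we find the exact discrepancy. Third, the length of the trajectory of $\widehat\beta_{n\alpha}$ is proportional to the increment of $F^{-1}$, with an error $O_p(n^{-1/2})$. This is the main result. For a single covariate it reads
\begin{equation}\label{simple}
\sum_{\alpha_1<\alpha\le\alpha_2}|\Delta\widehat\beta_{n\alpha}|
=\frac{\sum_i|x_{ni}-\bar x_n|}{\sum_i(x_{ni}-\bar x_n)^2}
\left(F^{-1}(\alpha_2)-F^{-1}(\alpha_1)\right)+O_p(n^{-1/2}),
\end{equation}
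where $\Delta$ denotes the jump at $\alpha$. Hence the slopes estimate differences of error quantiles at the same rate as the intercept does, without any tuning parameter.

These statements concern the individual jumps, which are typically of order $1/n$. This is far below the remainder of the asymptotic linear representation, and indeed the linear term can have a different length (see Section 2). The closest earlier work is that of Portnoy. In \cite{P91} he bounds the number of breakpoints by $O_p(n\log n)$. In \cite{P12} he expands the joint density of two regression quantiles and obtains a Gaussian approximation with a nearly root-$n$ error, on grids of levels too coarse to resolve the jumps. Knight \cite{Knight} finds the limit law of the covariates of the observations fitted exactly at one fixed level. The squared determinants that we use as weights appear there, and they are known in least squares theory under the name of volume sampling \cite{DW}. In the one-sample problem, the convergence of the empirical process in $q$-variation for $q>2$ is due to Dudley \cite{Dudley}, and the theory of spacings \cite{Pyke} shows that the quantile process has twice the quadratic variation of its limit. We know of no earlier limit theorem for the length or the quadratic variation of the slope process under a general design.

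Like \cite{P91,P12,Knight}, we start from the finite-sample density formula of \cite{KB}. We parametrize the trajectory by the averaged regression quantile of \cite{BK,JP} and use smoothing in the manner of Stone's local limit theorem \cite{Stone}. The rate $n^{-1/2}$ comes from a cancellation which makes the covariances along the trajectory summable, down to the scale of single jumps.

\section{Variation of the process of slopes and its asymptotics}

Fix $0<\alpha_0<1/2$. The levels $\alpha_1<\alpha_2$ always belong to $[\alpha_0,1-\alpha_0]$. We use the following conditions.
\begin{description}
\item{(F)} The density $f$ is positive and locally Lipschitz on the interval $J=\{t:0<F(t)<1\}$.
\item{(X1)} $\max_i\|x_{ni}\|=O(1)$, and $n^{-1}Q_n$ converges to a positive definite matrix.
\item{(X2)} There is $c_0>0$ such that, for all large $n$,
$$\frac1n\sum_{i=1}^n\left\{1-\cos\left(u^\top(x_{ni}-\bar x_n)\right)\right\}\ge c_0\min(\|u\|^2,1)\qquad\text{for }\|u\|\le c_0n .$$
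\end{description}
No condition is imposed on the tails of $F$. For small $u$, the inequality in (X2) follows from (X1). For the other $u$ it suffices that the modulus of the empirical characteristic function of the design stays away from 1. This is so for the equidistant design $x_{ni}=i/n$, where the modulus is $|\sin(u/2)/(n\sin(u/2n))|$. It is also so for almost every sequence of i.i.d.\ bounded covariates satisfying Cram\'er's condition, in particular for those with a density. Indeed, by Hoeffding's inequality on a net, their empirical characteristic function converges uniformly over $\|u\|\le n$.

For a set $h$ of $p$ indices, let $X_h$ be the matrix with rows $(x_{ni}-\bar x_n)^\top$, $i\in h$. We call $h$ a \emph{basis} if $X_h$ is nonsingular, and sums over $h$ run over the bases. With $\mathbf 1=(1,\dots,1)^\top$, define
\begin{equation}\label{weights}
\pi_h=\frac{(\det X_h)^2}{\det Q_n},\qquad w_h=X_h^{-1}\mathbf 1,\qquad
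m_h=\frac1n\sum_{i=1}^n\left|1-(x_{ni}-\bar x_n)^\top w_h\right|.
\end{equation}
The $\pi_h$ add up to one, by the Cauchy--Binet formula.

Let $|\cdot|$ be a fixed seminorm on $\R^p$, for instance the Euclidean norm $\|\cdot\|$ or the absolute value of one coordinate. Put
$$\mathcal L_n(\alpha_1,\alpha_2)=\sum_{\alpha_1<\alpha\le\alpha_2}|\Delta\widehat\beta_{n\alpha}|,\qquad \gamma_n=\sum_h\pi_h|w_h| .$$

\begin{THE}\label{T1}
Assume (F), (X1) and (X2). Then, for fixed $\alpha_1,\alpha_2$,
\begin{equation}\label{length}
\mathcal L_n(\alpha_1,\alpha_2)=\gamma_n\left(F^{-1}(\alpha_2)-F^{-1}(\alpha_1)\right)+O_p(n^{-1/2}).
\end{equation}
Uniformly over $\alpha_0\le\alpha_1<\alpha_2\le1-\alpha_0$, the remainder is $O_p(n^{-1/2}\log n)$. For the Euclidean norm, $\gamma_n$ is bounded away from $0$ and $\infty$, so that $\mathcal L_n(\alpha_1,\alpha_2)/\gamma_n$ is a $\sqrt n$-consistent estimator of $F^{-1}(\alpha_2)-F^{-1}(\alpha_1)$.
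\end{THE}

The quadratic variation of $W_p^*$ over $(\alpha_1,\alpha_2]$ is $(\alpha_2-\alpha_1)I_p$. For $Z_n$, the identity matrix has to be replaced by
\begin{equation}\label{V}
V_n=\frac2n\,Q_n^{1/2}\Big(\sum_h\pi_h\frac{w_hw_h^\top}{m_h}\Big)Q_n^{1/2}.
\end{equation}

\begin{THE}\label{T2}
Assume (F), (X1) and (X2). Then $0\le V_n\le2I_p$ and
$$\sum_{\alpha_1<\alpha\le\alpha_2}\Delta Z_n(\alpha)\,\Delta Z_n(\alpha)^\top=(\alpha_2-\alpha_1)V_n+o_p(1).$$
\end{THE}

For a function $z$ on $[\alpha_0,1-\alpha_0]$, define the $q$-variation norm by
$$\|z\|_{[q]}=\sup_\alpha\|z(\alpha)\|+\sup_{s_0<s_1<\dots<s_N}\Big(\sum_j\|z(s_j)-z(s_{j-1})\|^q\Big)^{1/q}.$$
For $q\le2$, the distance $\|Z_n-W_p^*\|_{[q]}$ is infinite under every coupling, because the bridge has infinite $q$-variation. All larger exponents are admissible.

\begin{THE}\label{T3}
Assume (F) and (X1). Then versions of $Z_n$ and $W_p^*$ can be defined on one probability space so that $\|Z_n-W_p^*\|_{[q]}\stackrel{p}{\to}0$ for every $q>2$.
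\end{THE}

The following examples show that the quadratic variation can differ from the Brownian one in either direction. All their designs satisfy (X1) and (X2), almost surely when the covariates are random.

\begin{CO}\label{C1}
Assume (F).
\begin{description}
\item{(i)} If $p=1$ and $x_{ni}=i/n$, then $\gamma_n\to3$ for the absolute value, $V_n\to2\log2$, and
$$\int_{(\alpha_1,\alpha_2]}Z_n(\alpha-)\,dZ_n(\alpha)\stackrel{\mathcal D}{\to}
\int_{\alpha_1}^{\alpha_2}W_1^*\,dW_1^*-\Big(\log2-\frac12\Big)(\alpha_2-\alpha_1),$$
with the It\^o integral on the right.
\item{(ii)} For $p=1$, every number in $(0,2)$ is the almost sure limit of $V_n$ for i.i.d.\ bounded covariates with a suitable density.
\item{(iii)} For i.i.d.\ covariates uniform on $[0,1]^p$, almost surely $\limsup_n p^{-1}\operatorname{tr}V_n\le2\sqrt{3/p}$.
\end{description}
\end{CO}
The theorems and the corollary are proved in Section 3.

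\medskip\noindent\textbf{Remark 1.}
The constant $\gamma_n$ cannot be read from the linear representation of $\widehat\beta_{n\alpha}$. Let the covariates be i.i.d.\ uniform on the unit circle, and use the Euclidean norm. Two points at an angle $\theta$ have squared determinant $\sin^2\theta$ and $\|w_h\|=1/\cos(\theta/2)$. Hence
$$\gamma_n\to\frac2\pi\int_0^\pi\frac{\sin^2\theta}{\cos(\theta/2)}\,d\theta=\frac{16}{3\pi}.$$
The linear term in \cite{J}, built from H\'ajek's scores, travels the distance $(2+o(1))/(nf(F^{-1}(\alpha)))$ per rank. Its length therefore has the constant 2.

\medskip\noindent\textbf{Remark 2.}
Condition (X2) cannot simply be omitted from Theorem \ref{T1}. For the balanced design $x_{ni}=\pm1$ we have $\gamma_n=1$. The slope is half the difference of two sample quantiles, which jump simultaneously. Represent the spacings by independent standard exponential variables $E_j$. Since $\E|E_1-E_2|=1$, the length converges to only $\frac12(F^{-1}(\alpha_2)-F^{-1}(\alpha_1))$.

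\section{Proofs}

We drop the index $n$ from $x_{ni}$ and $e_{ni}$. By equivariance and rescaling we may assume that $\bar x_n=0$, $\beta_0=0$, $\beta=0$ and $\|x_i\|\le1$. Fix a compact interval $T\subset J$ whose interior contains $[F^{-1}(\alpha_0),F^{-1}(1-\alpha_0)]$, and $\delta>0$ such that the closed $5\delta$-neighborhood of $T$ lies in $J$. On this neighborhood $f$ is Lipschitz, and $f$, $F$, $1-F$ are bounded away from zero. The positive constants $c,C$ do not depend on $n$ and may change from line to line, and $n$ is large.

We shall use the inequalities
\begin{equation}\label{design}
|\det X_h|(1+\|w_h\|)\le C,\qquad \sum_h\pi_hw_hw_h^\top\le nQ_n^{-1},\qquad m_h\ge\max(1,c\|w_h\|).
\end{equation}
By Cramer's rule, $(\det X_h)(w_h)_j$ is the determinant of $X_h$ with its $j$th column replaced by $\mathbf 1$. This gives the first inequality. The columns of the design are centered, so by the Cauchy--Binet formula the squares of these determinants, summed over all $p$-sets, give $n(\det Q_n)(Q_n^{-1})_{jj}$. This holds in every orthonormal system of coordinates, which gives the second inequality. The third follows from $m_h\ge n^{-1}\sum_i(1-x_i^\top w_h)=1$ and $m_h\ge n^{-1}\sum_i|x_i^\top w_h|-1$.

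\subsection*{The trajectory parametrized by the intercept}

With $b_0=t$, the criterion (\ref{RQ}) equals $L_t(b)-n\alpha t+\alpha\sum_ie_i$, where
$$L_t(b)=\sum_i(t+x_i^\top b-e_i)^+ .$$
The function $L_t$ is convex and coercive, with a subgradient
$$S(t,b)=\sum_ix_iI[e_i<t+x_i^\top b].$$
Let $b(t)$ be its lexicographically smallest minimizer, and put $r_i(t)=e_i-t-x_i^\top b(t)$. Then
$$\widehat\beta_{n\alpha}=b(\hat t_\alpha),$$
where $\hat t_\alpha$ is the largest minimizer of the convex, piecewise linear function $t\mapsto L_t(b(t))-n\alpha t$.

The subdifferentials of $L_t$ belong to a finite family of polytopes determined by the design. Put $y=-(\eta,\eta^2,\dots,\eta^p)$. For all sufficiently small $\eta>0$, the point $y$ avoids their boundaries and belongs to the same members of the family. Fix such an $\eta<1$. Then $b(t)$ is the unique minimizer of $L_t(b)-y^\top b$, and so it is continuous and piecewise linear in $t$.

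For fixed $t$, almost surely exactly $p$ residuals $r_i(t)$ vanish, and their indices form a basis $h(t)$. Up to a null set, $h(t)=h$ and $b(t)=b$ if and only if
\begin{equation}\label{basis}
e_j=t+x_j^\top b\quad(j\in h),\qquad
\sum_{i\notin h}x_iI[e_i<t+x_i^\top b]\in P_h:=y-X_h^\top(0,1)^p .
\end{equation}
As $t$ varies, the basis remains optimal until another residual vanishes. We call the maximal open interval around $t$ on which no residual changes its sign the \emph{edge} of $t$, and denote its right endpoint by $t+\tau(t)$. Along the edge,
$$\dot b(t)=-w_{h(t)},\qquad \dot r_i(t)=-(1-x_i^\top w_{h(t)}).$$

Let $\mathcal F_t$ be generated by $b(t)$, $h(t)$ and the signs of the $r_i(t)$. Given the basic errors, (\ref{basis}) involves the other errors only through these signs. Hence we have the following property.
\begin{description}
\item{(M)} Given $\mathcal F_t$, the nonbasic errors are independent, and each has the law $F$ restricted to the interval prescribed by the sign of its residual. The same holds given $\mathcal F_t\vee\mathcal F_{t'}$ for the errors outside both bases, with both signs prescribed.
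\end{description}

Let $E_t\in\mathcal F_t$ be the event that $\|b(t)\|\le\delta$ and
\begin{equation}\label{Et}
\sum_{i:\,r_i(t)>0}\left((z^\top x_i)^+\right)^2\ge c_1n\qquad\text{for all unit vectors }z,
\end{equation}
where $c_1>0$ is a sufficiently small constant.

\begin{LE}\label{L1}
Assume (F) and (X1), and let $t\le t'$ belong to $T$.
\begin{description}
\item{(a)} $\Pb(\sup_{s\in T}\|b(s)\|>r)\le Ce^{-cnr^2}$ for $0<r\le\delta$. Moreover, all the events $E_s$, $s\in T$, hold together with probability at least $1-Ce^{-cn}$.
\item{(b)} If $k=\max\{1,n(t'-t)\}$, $x\ge1$ and $x\sqrt k\le\delta n$, then
$$\Pb\left(n\|b(t')-b(t)\|>2x\sqrt k\right)\le Ce^{-cx}.$$
\item{(c)} If $t'-t\le1/n$ and $1\le\rho\le\delta n$, then
$$\Pb\Big(n\int_t^{t'}\|\dot b(s)\|\,ds>C\rho^{p+1}\Big)\le Ce^{-c\rho}.$$
Moreover, every moment of $\Lambda=n\int_t^{t'}(1+\|\dot b(s)\|)\,I[\|b(s)\|\le\delta]\,ds$ is bounded uniformly in $n,t,t'$.
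\end{description}
\end{LE}
\textbf{Proof.} (a) For $\|b\|=r$ we have
$$b^\top\E S(s,b)=\sum_ix_i^\top b\,\{F(s+x_i^\top b)-F(s)\}\ge cnr^2.$$
If $\|b(s)\|>r$, convexity gives $b^\top S(s,b)\le0$ at $b=rb(s)/\|b(s)\|$. Hence $\sup_{s,b}\|S-\E S\|\ge cnr$. Half-spaces form a Vapnik--Chervonenkis class, so this supremum has expectation at most $C\sqrt n$. The bounded differences inequality gives the first claim.

Next, $\sum_i(z^\top x_i)^+=\frac12\sum_i|z^\top x_i|\ge\frac12z^\top Q_nz$, and therefore $\sum_i((z^\top x_i)^+)^2\ge cn$. By Hoeffding's inequality on a finite net, a bound of this form holds for the sum over $\{i:e_i>\max T+\delta\}$, uniformly in $z$, with probability at least $1-Ce^{-cn}$. These indices have positive residuals whenever $\|b(s)\|\le\delta$.

(b) Condition on $\mathcal F_t$ and assume $E_t$. Write $b=b(t)$. For a unit vector $z$ and $0\le\rho\le\delta n$, put $s_z=S(t',b+\rho z/n)$. By (\ref{basis}), $S(t,b)=O(1)$. So by (M), $s_z$ is, up to $O(1)$, a sum of independent bounded vectors with total variance at most $C(k+\rho)$. For $\rho=0$, the mean of this sum is
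$$\sum_{i:\,r_i(t)>0}x_i\,\frac{F(t'+x_i^\top b)-F(t+x_i^\top b)}{1-F(t+x_i^\top b)}=O(1+k\|b\|).$$
Here we used that $f$ is Lipschitz and that $\sum_{r_i(t)>0}x_i=-S(t,b)-\sum_{j\in h(t)}x_j=O(1)$.

Passing from $0$ to $\rho$ changes the mean by a vector of norm at most $C\rho$. The inner product of this vector with $z$ is a sum of nonnegative terms, and it is at least $c\rho$ by (\ref{Et}). Suppose that $\rho\ge C_2(1+k\|b\|)$ with $C_2$ large. Bernstein's inequality shows that
\begin{equation}\label{net}
z^\top s_z\ge c\rho,\qquad\|s_z\|\le C\rho
\end{equation}
for all $z$ in a fixed, sufficiently fine net of the sphere, except with conditional probability $C\exp\{-c\rho^2/(k+\rho)\}$.

The vector $d=n(b(t')-b)$ satisfies $s_z^\top(d-\rho z)\le0$ by convexity. For the point $z$ of the net nearest to $d/\|d\|$, (\ref{net}) gives $s_z^\top d\ge\frac12\|d\|\,s_z^\top z$. Hence $\|d\|\le2\rho$. Now take $\rho=x\sqrt k$. Since $k\le Cn$, part (a) shows that the assumptions made on $\mathcal F_t$ fail with probability at most $Ce^{-cx}$.

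(c) Here $k=1$, and we may assume that $\rho$ exceeds a large constant. As the first argument of $S(\cdot,b+\rho z/n)$ runs over $[t,t']$, this vector changes by at most the number of errors that fall in given intervals of length $1/n$. By (M), this number has an exponential tail. Thus (\ref{net}) holds simultaneously on $[t,t']$, and $n\|b(s)-b\|\le2\rho$ there, except with probability $Ce^{-c\rho}$.

In that case only the indices with $|r_i(t)|\le3\rho/n$ can enter a basis. There are at most $C\rho$ of them, again except with probability $Ce^{-c\rho}$. For a given basis, $b(s)$ is a fixed affine function of $s$, so the basis contributes at most $4\rho/n$ to the length. This proves the tail bound. In the same way, each basis contributes at most $2\delta$ to the length inside the ball $\|b\|\le\delta$. Hence $\Lambda\le1+2\delta n^{p+1}$, and the moment bounds follow. \eop

\subsection*{Time spent in the individual bases}

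We need a standard smoothing device. Write $\widehat\chi(u)=\int e^{-\ii u^\top v}\chi(v)\,dv$.

\begin{LE}\label{L2}
Let $K$ be a convex subset of a fixed ball in $\R^d$, and let $0<\varepsilon\le1$. There are continuous integrable functions $\chi$ and $\omega$, whose Fourier transforms vanish for $\|u\|>1/\varepsilon$, such that
$$|I_K-\chi|\le\omega,\qquad\omega\ge1\ \text{on }\partial K,\qquad\int(1+\|v\|)\,\omega(v)\,dv\le C\varepsilon .$$
Moreover, $|\widehat\chi|\le C$, and $\widehat\chi=\widehat{I_K}$ for $\|u\|\le1/(2\varepsilon)$.
\end{LE}
\textbf{Proof.} Let $H$ be a real Schwartz function with $\widehat H=1$ for $\|u\|\le1/2$ and $\widehat H=0$ for $\|u\|\ge1$. Let $H^+$ be the convolution of $H(v/2)^2$ with $(1+\|v\|)^{-d-2}$. It is of exact order $(1+\|v\|)^{-d-2}$, and its transform vanishes outside the unit ball. Put
$$\chi=I_K*\varepsilon^{-d}H(\cdot/\varepsilon),\qquad\omega=C\,I_{K'}*\varepsilon^{-d}H^+(\cdot/\varepsilon),$$
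where $K'$ is the $\varepsilon$-neighborhood of $\partial K$, whose volume is $O(\varepsilon)$. Up to constants, the function $(1+\operatorname{dist}(v,\partial K)/\varepsilon)^{-d-2}$ is an upper bound for $|I_K-\chi|$ and a lower bound for $\omega$. \eop

The next lemma is the core of the paper. It says that the trajectory divides its time among the bases according to the weights $\pi_h$, with an error of order $n^{-1/2}$.

\begin{LE}\label{L3}
Assume (F), (X1) and (X2). Let $g$ be a function of the basis with $|g(h)|\le1+\|w_h\|$, and put
$$\bar g=\sum_h\pi_hg(h),\qquad\xi(t)=\{g(h(t))-\bar g\}\,I[\|b(t)\|\le\delta].$$
Then, for $[t_1,t_2]\subset T$ and with $C$ independent of $g$,
$$\E\Big(\int_{t_1}^{t_2}\xi(t)\,dt\Big)^2\le\frac Cn\Big(t_2-t_1+\frac1n\Big).$$
\end{LE}
\textbf{Proof.} Put $d_h=|\det X_h|\,(g(h)-\bar g)$. By (\ref{design}),
\begin{equation}\label{center}
|\bar g|\le C,\qquad|d_h|\le C,\qquad\sum_hd_h|\det X_h|=0 .
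\end{equation}

\emph{Step 1: localization.} Cut $[t_1,t_2]$ into consecutive blocks of length $1/n$, the last one possibly shorter, and expand the square. Consider two blocks whose numbers differ by $k$; note that $k\le Cn$. If $k$ is below a large constant $k_0$, their contribution is $O(n^{-2})$ by Lemma \ref{L1}(c). For $k\ge k_0$, put $\ell=\log k$ and
$$D=\left\{(b,b'):\ \|b\|\le\ell n^{-1/2},\ \ n\|b'-b\|\le\ell^2\sqrt k\right\}.$$
By Lemma \ref{L1}(a)--(c), the probability that $(b(t),b(t'))\notin D$ for some $t<t'$ in the two blocks is $O(k^{-10})$. By the Cauchy--Schwarz inequality and the moment bounds for $\Lambda$, the pairs outside $D$ contribute $O(n^{-2}k^{-5})$. We shall show that, for $t<t'$ in the two blocks,
\begin{equation}\label{cov}
\Xi:=\E\left\{\xi(t)\xi(t')I[(b(t),b(t'))\in D]\right\}=O\left(k^{-5/4}+(nk)^{-1/2}\right).
\end{equation}
The sum of the right-hand side over $k\le Cn$ is bounded, so (\ref{cov}) proves the lemma. Below, $\tO(a)$ stands for $O(a\ell^C)$.

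\emph{Step 2: an exact formula.} For $(b,b')\in D$, put $a_i=t+x_i^\top b$ and $a_i'=t'+x_i^\top b'$. Then $a_i'-a_i\ge k/(2n)$ for all $i$, so the two bases are disjoint. For disjoint bases $h,h'$, let
$$U=\sum_{i\notin h\cup h'}x_iI[e_i<a_i],\qquad U'=\sum_{i\notin h\cup h'}x_iI[a_i\le e_i<a_i'],\qquad s_h=\sum_{j\in h}x_j,$$
and let $K_{hh'}=\{(v,v'):v\in P_h,\ v+v'+s_h\in P_{h'}\}$. Use (\ref{basis}) and change variables from the basic errors to $(b,b')$. This gives
\begin{equation}\label{exact}
\Xi=\int_D\sum_{h\cap h'=\emptyset}d_hd_{h'}\prod_{j\in h}f(a_j)\prod_{j\in h'}f(a_j')\ \Pb\left((U,U')\in K_{hh'}\right)db\,db'.
\end{equation}
There are at most $n^{2p}$ terms, and $D$ has volume $\tO(n^{-2p}(nk)^{p/2})$. Hence a uniform error $\vartheta\,(nk)^{-p/2}$ in the probabilities changes $\Xi$ by $\tO(\vartheta)$.

\emph{Step 3: characteristic functions.} The characteristic function of $(U,U')$ is $\phi_{hh'}=\prod_{i\notin h\cup h'}\phi_i$, where
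$$\phi_i(u,u')=F(a_i)e^{\ii u^\top x_i}+\{F(a_i')-F(a_i)\}e^{\ii u'^\top x_i}+1-F(a_i').$$
We have $|\phi_i|^2\le1-c(1-\cos u^\top x_i)-c(k/n)(1-\cos u'^\top x_i)$. Take $1/\varepsilon=\min(k^2,c_0n)$. By (X2),
\begin{equation}\label{cf}
|\phi_{hh'}|\le C\exp\left\{-cn\min(\|u\|^2,1)-ck\min(\|u'\|^2,1)\right\}
\end{equation}
on the ball $\|(u,u')\|\le1/\varepsilon$. Thus the integral of $|\phi_{hh'}|$ over the part of this ball outside
$$B=\{\|u\|\le\ell n^{-1/2},\ \|u'\|\le\ell k^{-1/2}\}$$
is $O(k^{-10}(nk)^{-p/2})$. The volume of $B$ is $\tO((nk)^{-p/2})$.

Put $F_1=F(t)$, $F_2=F(t')-F(t)$, and
$$\mu=f(t)Q_nb,\qquad\mu'=f(t')Q_nb'-\mu,\qquad
\Gamma=\begin{pmatrix}F_1(1-F_1)&-F_1F_2\\-F_1F_2&F_2(1-F_2)\end{pmatrix}\otimes Q_n .$$
The matrix $\Gamma$ does not depend on $(b,b')$, and it lies between two positive multiples of $\operatorname{diag}(nI_p,kI_p)$. On $D$, the Lipschitz property of $f$ gives
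$$F(a_i)=F_1+\tO(n^{-1/2}),\qquad F(a_i')-F(a_i)=F_2+\tO(\sqrt k/n),$$
$$\sum_ix_iF(a_i)=\mu+\tO(1),\qquad\sum_ix_i\{F(a_i')-F(a_i)\}=\mu'+\tO(1).$$
The total remainder in the second order expansions of the $\log\phi_i$ is $O(n\|u\|^3+k\|u'\|^3)$. Therefore, on $B$,
\begin{equation}\label{gauss}
\phi:=\prod_{i=1}^n\phi_i=\exp\Big\{\ii u^\top\mu+\ii u'^\top\mu'-\frac12\binom u{u'}^{\!\top}\Gamma\binom u{u'}\Big\}+\tO(k^{-1/2}),
\end{equation}
and the same expansion holds for $\phi_{hh'}$.

Let $\varphi$ be the density of $N(0,\Gamma)$. The linear map $(b,b')\mapsto(\mu,\mu')$ has Jacobian $f(t)^pf(t')^p(\det Q_n)^2$, which is of order $n^{2p}$. Since $|f(t')-f(t)|\le Ck/n$, the image $D^*$ of $D$ contains the set $\{\|\mu\|\le c\ell\sqrt n,\ \|\mu'\|\le c\ell\sqrt k\}$.

\emph{Step 4: smoothing.} Apply Lemma \ref{L2} to $K_{hh'}$. Both $\widehat\omega$ and its gradient are $O(\varepsilon)$. Fourier inversion, (\ref{cf}) and (\ref{gauss}) give
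$$\E\,\omega(U,U')\le C\varepsilon\left\{\varphi(\mu,\mu')+\tO\left(k^{-1/2}(nk)^{-p/2}\right)\right\}.$$
Consequently, replacing the probabilities in (\ref{exact}) by $\E\chi(U,U')$ changes $\Xi$ by $O(\varepsilon)=O(k^{-2}+n^{-1})$. At a further cost $\tO(k^{-10})$, we may replace them by
$$(2\pi)^{-2p}\int_B\widehat{I_{K_{hh'}}}\,\phi_{hh'}\,du\,du' .$$

\emph{Step 5: cancellation.} On $B$, the dependence on $h$ and $h'$ factorizes:
$$\prod_{j\in h}f(a_j)\prod_{j\in h'}f(a_j')\ \widehat{I_{K_{hh'}}}\,\phi_{hh'}
=f(t)^pf(t')^p\,|\det X_h|\,|\det X_{h'}|\,A_hA'_{h'}\,\phi,$$
where
$$A_h=\frac{e^{\ii u'^\top s_h}\,\widehat{I_{P_h}}(u-u')}{|\det X_h|}\prod_{j\in h}\frac{f(a_j)}{f(t)\phi_j},\qquad
A'_{h'}=\frac{\widehat{I_{P_{h'}}}(u')}{|\det X_{h'}|}\prod_{j\in h'}\frac{f(a_j')}{f(t')\phi_j}.$$
The set $P_h$ lies in a fixed ball and has volume $|\det X_h|$. Also, $\phi_j=1+\ii x_j^\top(F_1u+F_2u')+\tO(1/k)$. Hence
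$$A_h=1+\nu_h(b)+\ii\lambda_h(u,u')+\tO(1/k).$$
Here $\nu_h(b)=\prod_{j\in h}\{f(a_j)/f(t)\}-1=O(\|b\|)$, and $\lambda_h$ is a real linear form whose coefficients are bounded and do not depend on $(b,b')$. The constant term cancels in the weighted sum, by (\ref{center}):
$$n^{-p}\sum_hd_h|\det X_h|A_h=\nu+\ii\lambda+\tO(1/k),$$
where $\nu$ and $\lambda$ have the same properties as $\nu_h$ and $\lambda_h$. The same holds for $A'_{h'}$, with $\nu'=O(\|b'\|)$ and a linear form $\lambda'$.

There are $O(n^{2p-1})$ intersecting pairs of bases, and $A_hA'_{h'}=1+\tO(k^{-1/2})$ for each of them. Subtracting these pairs from the product of the two sums, we get, with a bounded constant $\theta$,
$$n^{-2p}\sum_{h\cap h'=\emptyset}d_hd_{h'}|\det X_h|\,|\det X_{h'}|\,A_hA'_{h'}
=(\nu+\ii\lambda)(\nu'+\ii\lambda')+\frac\theta n+\tO(k^{-3/2}).$$
The right-hand side is $\tO(1/k)$. So the replacement of $\phi$ by the Gaussian term of (\ref{gauss}) costs only $\tO(k^{-3/2})$, and the integral can then be extended from $B$ to $\R^{2p}$. Fourier inversion turns $\ii\lambda$ and $\ii\lambda'$ into directional derivatives $\partial$ and $\partial'$ with bounded constant coefficients. We obtain
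\begin{align*}
\Xi={}&\frac{n^{2p}}{(\det Q_n)^2}\int_{D^*}\Big\{\partial\partial'\varphi+\nu\,\partial'\varphi+\nu'\,\partial\varphi+\Big(\nu\nu'+\frac\theta n\Big)\varphi\Big\}\,d\mu\,d\mu'\\
&+\tO(k^{-3/2})+O(n^{-1}).
\end{align*}
The integral of $\partial\partial'\varphi$ over $\R^{2p}$ is zero, so its integral over $D^*$ is $O(k^{-10})$. Furthermore, $|\nu|+|\nu'|\le C(\|\mu\|+\|\mu'\|)/n$. Hence the two terms with one derivative contribute $O((nk)^{-1/2})$, and the last term contributes $O(n^{-1})$. This proves (\ref{cov}). \eop

\subsection*{Return to the level $\alpha$}

The slope of $t\mapsto L_t(b(t))$ lies between $\#\{i:r_i(t)<0\}$ and $\#\{i:r_i(t)\le0\}$. By Lemma \ref{L1}(a), it equals $nF(t)+O_p(\sqrt n)$ uniformly on $T$. Therefore
\begin{equation}\label{that}
\hat t_\alpha=F^{-1}(\alpha)+O_p(n^{-1/2}),
\end{equation}
uniformly as long as $F^{-1}(\alpha)$ stays in a compact subset of the interior of $T$. This slope is constant along an edge, so every edge lies in one jump interval $(\hat t_{\alpha-},\hat t_\alpha)$. It remains to control the jumps that consist of several edges.

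Since $b(t)$ minimizes $L_t$, the vector $-S(t,b(t))$ belongs to $X_{h(t)}^\top[0,1]^p$. We call $t$ \emph{singular} if the vector lies on the boundary of this set.

\begin{LE}\label{L4}
Assume (F), (X1) and (X2). Almost surely, each jump interval either is a single edge or has almost all its points singular. Moreover,
$$\sigma_n:=\int_T\|\dot b(t)\|\,I[t\text{ is singular}]\,dt=O_p(n^{-1}\log^pn).$$
\end{LE}
\textbf{Proof.} Suppose that the jump interval at $\alpha$ contains a nonsingular $t$ with basis $h$. Then $(t,b(t))$ minimizes (\ref{RQ}). Its multipliers on $h$ solve $X_h^\top a=-S(t,b(t))$, so they lie in $(0,1)^p$. By complementary slackness, the minimizers of (\ref{RQ}) are exactly the points whose residuals vanish on $h$ and keep their signs, in the weak sense, outside $h$. These points form the closure of one edge.

By Lemma \ref{L1}(a), we may restrict $\sigma_n$ to the times with $\|b(t)\|\le n^{-1/2}\log n$. By (\ref{basis}) and (\ref{design}), the expectation of the restricted integrand is at most
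$$C\sum_h\int_{\|b\|\le n^{-1/2}\log n}\Pb\Big(-\sum_{i\notin h}x_iI[e_i<t+x_i^\top b]\in\partial\big(X_h^\top[0,1]^p\big)\Big)\,db .$$
Use the majorant $\omega$ of Lemma \ref{L2} with $1/\varepsilon=c_0n$, and bound the characteristic function as in (\ref{cf}) with $u'=0$. Each probability is then $O(n^{-1-p/2})$, which gives the claim. \eop

\subsection*{Proof of Theorem \ref{T1}}

By Lemma \ref{L4}, uniformly in $\alpha_1$ and $\alpha_2$,
$$\mathcal L_n(\alpha_1,\alpha_2)=\int_{\hat t_{\alpha_1}}^{\hat t_{\alpha_2}}|w_{h(t)}|\,dt+O_p(n^{-1}\log^pn).$$
Apply Lemma \ref{L3} to a constant multiple of $g(h)=|w_h|$. Together with Lemma \ref{L1}(a), it gives
$$\int_{t_1}^{t_2}|w_{h(t)}|\,dt=\gamma_n(t_2-t_1)+O_p(n^{-1/2})$$
for any nonrandom $t_1,t_2\in T$, which may depend on $n$. By (\ref{that}), $\hat t_{\alpha_j}$ lies between the points $F^{-1}(\alpha_j)\pm Kn^{-1/2}$ with probability arbitrarily close to one when $K$ is large. The integrand is nonnegative, so (\ref{length}) follows.

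For the uniform statement, cut $T$ into $2^N$ equal parts, where $n\le2^N<2n$. In each dyadic generation, the second moments of the integrals of $\xi$ over its intervals add up to at most $C/n$. An interval with endpoints on the grid is a union of at most two intervals from each generation. Hence the maximum of $|\int\xi|$ over such intervals has $L^2$-norm $O(n^{-1/2}\log n)$. Monotonicity extends the bound to all endpoints.

Finally, $\|w_h\|\ge1$ because $x_j^\top w_h=1$ for $j\in h$. For the Euclidean norm, (\ref{design}) thus gives $1\le\gamma_n\le(n\operatorname{tr}Q_n^{-1})^{1/2}$. \eop

\subsection*{Proof of Theorem \ref{T2}}

The bounds on $V_n$ follow from (\ref{design}). Write $w=w_{h(t)}$. If a jump consists of one edge, then $\Delta\widehat\beta_{n\alpha}\Delta\widehat\beta_{n\alpha}^\top=\int2\tau(t)ww^\top dt$, the integral being over that edge. For the other jumps, each side has a total norm of at most $2\sigma_n^2=o_p(1/n)$. By (\ref{that}) and monotonicity in the endpoints, it is therefore enough to prove that
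\begin{equation}\label{goal}
\int_{t_1}^{t_2}f(t)^2\,n\tau(t)\,ww^\top dt=\{F(t_2)-F(t_1)\}\sum_h\pi_h\frac{w_hw_h^\top}{m_h}+o_p(1)
\end{equation}
for fixed $t_1<t_2$ in the interior of $T$.

\emph{Truncation.} By Lemma \ref{L1}(a) and (\ref{that}), with probability tending to one, $E_t$ holds and $(1+\|w\|)\tau(t)\le\delta$ for almost all $t\in[t_1,t_2]$. Put $z=-w/\|w\|$. A positive residual with $z^\top x_i>0$ decreases at the rate
$$1+\|w\|z^\top x_i\ge(1+\|w\|)(z^\top x_i)^2 .$$
Thus (M) and (\ref{Et}) give, on $E_t$,
$$\Pb\left((1+\|w\|)\,n\tau(t)>x\mid\mathcal F_t\right)\le e^{-cx},\qquad0\le x\le\delta n .$$
Now replace $n\tau(t)$ in (\ref{goal}) by $\min(n\tau(t),R)\,I[\|w\|\le R]$. On the event described above, the expected error is at most
$$C\,\E\int_{t_1}^{t_2}\|w\|\left(I[\|w\|>R]+e^{-cR}\right)I[\|b(t)\|\le\delta]\,dt\le\frac CR+o(1),$$
by Lemma \ref{L3} and (\ref{design}).

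\emph{The remaining length of an edge.} Fix $R$ and $t<t'$, and condition on $\mathcal F_t\vee\mathcal F_{t'}$. With probability tending to one, the signs divide the nonbasic indices into a lower, a middle and an upper class. These classes differ from $\{e_i<t\}$, $\{t<e_i<t'\}$ and $\{e_i>t'\}$ by $o_p(n)$ indices.

Let $\|w\|\le R$ and $s\le R$. By (M), each nonzero residual reaches zero during $[t,t+s/n]$ with conditional probability $O(1/n)$. The sum of these probabilities is
$$\frac{sf(t)}n\Big\{\sum_{\rm lower}\frac{(1-x_i^\top w)^-}{F(t)}+\sum_{\rm middle}\frac{(1-x_i^\top w)^+}{F(t')-F(t)}\Big\}+o_p(1)=sf(t)m_{h(t)}+o_p(1).$$
The last equality is the law of large numbers, which holds uniformly over $\|w\|\le R$. The same computation applies at $t'$, and one index cannot reach zero near both times. By conditional independence,
$$\Pb\left(n\tau(t)>s,\ n\tau(t')>s'\mid\mathcal F_t\vee\mathcal F_{t'}\right)=e^{-sf(t)m_{h(t)}-s'f(t')m_{h(t')}}+o_p(1)$$
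for $0\le s,s'\le R$, on the event that $\|w_{h(t)}\|,\|w_{h(t')}\|\le R$. Define
$$g_t(h)=w_hw_h^\top I[\|w_h\|\le R]\,\frac{1-e^{-Rf(t)m_h}}{f(t)m_h},$$
and let $\zeta(t)$ be any entry of $ww^\top I[\|w\|\le R]\min(n\tau(t),R)-g_t(h(t))$. Then $\zeta$ is bounded, and $\E\,\zeta(t)\zeta(t')\to0$ for $t\ne t'$. By dominated convergence, $\int_{t_1}^{t_2}f^2\zeta\,dt\to0$ in $L^2$.

\emph{Averaging.} The function $f(t)^2g_t(h)$ is bounded and Lipschitz in $t$, uniformly in $h$ and $n$. Lemma \ref{L3}, applied on short subintervals, gives
$$\int_{t_1}^{t_2}f(t)^2g_t(h(t))\,dt=\int_{t_1}^{t_2}f(t)^2\sum_h\pi_hg_t(h)\,dt+o_p(1).$$
By (\ref{design}), the integral on the right differs from the main term of (\ref{goal}) by $O(1/R)$. Letting $R\to\infty$ completes the proof. \eop

\subsection*{Proof of Theorem \ref{T3}}

Under (F) and (X1), $Z_n$ converges weakly to $W_p^*$ in $D[\alpha_0,1-\alpha_0]^p$; see \cite{GJ} and also \cite{J}. The limit is continuous, so Skorokhod's representation gives versions that converge uniformly. For $2<q'<q$,
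$$\|z\|_{[q]}\le C\Big(\sup_\alpha\|z(\alpha)\|\Big)^{1-q'/q}\|z\|_{[q']}^{q'/q},$$
and $\|W_p^*\|_{[q']}$ is finite. It remains to show that $\|Z_n\|_{[q]}=O_p(1)$ for every $q>2$. The function $\hat t_\alpha$ is monotone and $f(F^{-1}(\alpha))$ is Lipschitz. So by (\ref{that}) and Lemma \ref{L1}(a), it suffices to bound the $q$-variation of $\sqrt n\,b(t)$ over $T$, on the event $G=\{\sup_T\|b(t)\|\le\delta\}$.

Take a regular grid in $T$ with mesh between $1/(2n)$ and $1/n$, and let $\tilde b$ interpolate $b$ linearly on this grid. For grid points $t,t'$ and any $m\ge2$, Lemma \ref{L1}(b) gives
$$\E\left\{\|\sqrt n\,(b(t')-b(t))\|^m\,I[G]\right\}\le C_m|t'-t|^{m/2}.$$
This bound extends to $\tilde b$ at all pairs of points. By Kolmogorov's criterion, the H\"older norm of order $1/q$ of $\sqrt n\,\tilde b$ is $O_p(1)$, and so is its $q$-variation.

The function $\sqrt n\,(b-\tilde b)$ vanishes on the grid. On $G$, its length over the $j$th cell is at most $2\Lambda_j/\sqrt n$, with $\Lambda_j$ from Lemma \ref{L1}(c). The $q$th power of its $q$-variation is therefore at most $Cn^{-q/2}\sum_j\Lambda_j^q=O_p(n^{1-q/2})$. \eop

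\subsection*{Proof of Corollary \ref{C1}}

For $p=1$ we have $\pi_i=x_i^2/Q_n$ and $w_i=1/x_i$. This gives (\ref{simple}) and
$$V_n=\frac2n\sum_i\frac{|x_i|}{n^{-1}\sum_j|x_i-x_j|}=v(G_n),\qquad v(G)=2\int\frac{|x|}{\int|x-x'|\,dG(x')}\,dG(x),$$
where $G_n$ is the empirical law of the centered covariates. The functional $v$ is scale invariant. On laws supported by a fixed bounded interval, it is weakly continuous at every nondegenerate law.

(i) In the original scale, $\gamma_n\to(1/4)/(1/12)=3$. For the uniform law on $[-1,1]$ we get $v=2\int_0^12x(1+x^2)^{-1}dx=2\log2$. Since $Z_n$ has finite variation,
$$2\int_{(\alpha_1,\alpha_2]}Z_n(\alpha-)\,dZ_n(\alpha)=Z_n(\alpha_2)^2-Z_n(\alpha_1)^2-\sum_{\alpha_1<\alpha\le\alpha_2}(\Delta Z_n(\alpha))^2 .$$
It remains to use Theorem \ref{T2} and It\^o's formula.

(ii) The law with masses $\theta/2$, $1-\theta$, $\theta/2$ at $-1,0,1$ has $v=2\theta$, for $0<\theta\le1$. Convolve these laws with a sufficiently narrow centered uniform law, and apply the intermediate value theorem in $\theta$.

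(iii) Put $\rho_h^2=n^{-1}w_h^\top Q_nw_h$. Then $\operatorname{tr}V_n=2\sum_h\pi_h\rho_h^2/m_h$, and $\sum_h\pi_h\rho_h^2\le p$ by (\ref{design}). Every affine function $l$ of a vector uniform on the cube satisfies $\E l^4\le3(\E l^2)^2$. Almost surely, the empirical moments satisfy the same inequality with the constant $3+o(1)$, uniformly in $l$. The empirical second moment of $1-x_i^\top w_h$ is $1+\rho_h^2$, so H\"older's inequality gives $m_h\ge\rho_h/\sqrt{3+o(1)}$. Hence
$$\operatorname{tr}V_n\le2\sqrt{3+o(1)}\,\sum_h\pi_h\rho_h\le2\sqrt{3p}+o(1).$$
\eop

\end{document}
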